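# The price of convex regularization in sparse identification under feedback and collinearity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex penalties are a standard remedy for collinearity in sparse identification, and they are often applied to closed-loop data. This paper asks how accurate any convex penalty can be when the collinearity is produced by feedback. The penalty may be nonseparable and may depend on all regressors and on the feedback law. Two regimes are treated. First, for an $s$-sparse parameter in $\mathbb R^p$ and experiments with $m=o(\log(p/s))$ feedback stages, the worst-case prediction risk of the best convex penalty is $(2+o(1))\,m\sigma^2s\log(p/s)$, whereas subset selection has risk $O(\sigma^2s\log(p/s))$. A convex method therefore pays for variable selection again at every stage. A loss of order $m$ already occurs for nonsingular, polynomially conditioned information matrices. Second, under exact collinearity the gap can be nearly quadratic. We construct a deterministic output feedback law with $n=16s^2$ samples, and $p$ polynomial in $s$, for which every convex penalty has risk at least $n\sigma^2/6$, while subset selection has risk $O(\sigma^2\sqrt n\log n)$. The lower bounds hold for all estimators whose fitted values are nonexpansive in the outputs.**

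***Index Terms*— Sparse identification, feedback, collinearity, convex regularization, minimax risk.**

## I. Introduction

Regressors collected in closed loop depend on past disturbances and are often nearly collinear. Zhao, Yin and Bai [2] analyzed weighted $L_1$ identification for such data. Guo, Wang, Zhao and Zhang [1] added a general quadratic penalty, in the spirit of the elastic net [3], and treated both growing and exact collinearity. Their results establish consistency for a particular family of penalties in fixed dimension. They lead to a design question: can a sufficiently well chosen convex penalty remove the effect of collinearity from closed-loop sparse identification?

For fixed regressors, subset selection attains prediction risk $O(\sigma^2s\log(ep/s))$ without any conditioning assumption [4]. Lower bounds are known for the Lasso [5], for coordinate-separable penalties [6], and for preconditioned $L_1$ penalties [7]. These results restrict the form of the penalty. Bellec [8] studied general convex estimators through their bias at large signals. Limits for broad classes of convex penalties are also known for Gaussian and rotationally invariant designs [9], [10]. In all these works the regressors are independent of the noise.

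Feedback is known to inflate the least-squares (LS) error [11], and minimax lower bounds for adaptive data appear in [12]–[14]. Those bounds apply to convex and nonconvex estimators alike. Under a compatibility condition, the Lasso retains its usual rate for adaptively collected data [15]. We know of no earlier result in which feedback separates the whole class of convex penalties from subset selection.

The main contributions are:

- **The exact cost of feedback stages.** For $m\le\frac12\log_2(p/s)$ stages, the worst-case risk of the best convex penalty is of order $ms\log(p/s)$. For $m=o(\log(p/s))$, its leading constant is $2$. Subset selection has no factor $m$ in this range.
- **Bounds for unrestricted feedback.** We bound the best convex risk from both sides in terms of the condition number. For fixed $s$ and polynomial conditioning, its order is $\log^2p$, against $O(\log p)$ for subset selection.
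- **A nearly quadratic separation.** Under an explicit exactly collinear feedback law, no convex penalty improves on unregularized LS by more than a factor of six. Subset selection reduces the risk from order $n$ to $O(\sqrt n\log n)$.

Section II formulates the problem and gives the benchmark algorithms. Sections III and IV treat non-exact and exact collinearity. Section V gives examples, and Section VI concludes.

**Notation:** The Euclidean norm is $\|\cdot\|$, and $\partial f$ is the subdifferential of $f$. For $1\le s\le p$, let $\Sigma_s=\{\beta\in\mathbb R^p:\|\beta\|_0\le s\}$ and
$$L=s\log(ep/s),\qquad \Delta=2(\sqrt s+\sqrt L)^2 .$$
For a subset $K$ of a Euclidean space, $\mathsf D(K)=E\operatorname{dist}^2(z,K)$, where $z$ is standard Gaussian in that space, and $\mathsf D(\emptyset)=\infty$. The expected maximum of $t$ independent standard normal variables is $\mu(t)$. We use $\mu(t)^2\ge c\log t$ and $\mu(t)^2\sim2\log t$. The letters $c,C$ denote positive absolute constants.

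## II. Problem formulation and algorithm design

### A. Problem formulation

Consider the system
$$y_{t+1}=\theta^\top\varphi_t+w_{t+1},\qquad t=1,\dots,n,\quad \theta\in\Sigma_s. \tag{1}$$
In stacked form, $Y=\Phi\theta+W$, and the information matrix is $G_n=\Phi^\top\Phi$.

**Assumptions.**

(A1) The variables $w_{t+1}$ are independent and $N(0,1)$. For variance $\sigma^2$, all risks below are multiplied by $\sigma^2$.

(A2) The regressors come from a *feedback law* $\mathcal L$. That is, $\varphi_t$ is a measurable function of $y_2,\dots,y_t$, and this function does not depend on $\theta$. The horizon $n$ is part of the law.

A law has *$m$ stages* if the data split into consecutive blocks $Y_i=\Phi_i\theta+W_i$, $i=1,\dots,m$, of fixed lengths, with $\Phi_i$ determined by $Y_1,\dots,Y_{i-1}$. The case $m=1$ is open loop.

*Definition 1:* A *convex regularized estimator* has the form
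$$\hat\beta\in\arg\min_\beta\ \|Y-\Phi\beta\|^2+2f_\Phi(\beta), \tag{2}$$
where $f_\Phi$ is any proper convex function, chosen with knowledge of $\Phi$, $s$ and $\mathcal L$, for which a minimizer exists for all $Y$. An estimator $\hat\beta(\Phi,Y)$ is *nonexpansive* if $Y\mapsto\Phi\hat\beta(\Phi,Y)$ is $1$-Lipschitz on $\mathbb R^n$ for each fixed $\Phi$.

The risk of an estimator is
$$\sup_{\theta\in\Sigma_s}E\|\Phi(\hat\beta-\theta)\|^2 .$$
This loss ignores unidentifiable directions, so it remains meaningful under exact collinearity. Let $R^{\rm cvx}(\mathcal L)$ and $R^{\rm ne}(\mathcal L)$ be the infima of the risk over the two classes in Definition 1. Let $R^{\rm sub}(\mathcal L)$ be the risk of subset selection, which minimizes $\|Y-\Phi\beta\|$ over $\Sigma_s$.

The optimality condition for (2) is $\Phi^\top(Y-\Phi\hat\beta)\in\partial f_\Phi(\hat\beta)$. For two output vectors, monotonicity of $\partial f_\Phi$ gives
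$$\|\Phi(\hat\beta-\hat\beta')\|^2\le\langle Y-Y',\Phi(\hat\beta-\hat\beta')\rangle .$$
Hence $R^{\rm ne}\le R^{\rm cvx}$. The same monotonicity gives
$$\|\Phi(\hat\beta-\theta)\|\le\|W-g\|\quad\text{whenever }\Phi^\top g\in\partial f_\Phi(\theta). \tag{3}$$

*Remark 1:* Assumptions (A1)–(A2) are special cases of the martingale assumptions in [1], so our lower bounds apply to that model. Definition 1 includes the first stage of the algorithm in [1], for all quadratic penalty matrices and tuning parameters computed from the regressors. It does not include weights or tuning parameters computed directly from the outputs, as in the second stage of [1].

### B. Research motivation

Suppose that feedback finds an irrelevant variable which happens to fit the past noise, and afterwards duplicates its regressor with that of a relevant variable. Later samples cannot correct the accidental fit. A penalty could correct it by favoring the relevant variable, but a symmetric experiment hides which of the two is relevant. Sections III and IV repeat this operation at increasing amplitudes and show that the resulting errors add.

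### C. Regularized sparse identification algorithm

To show that the lower bounds are sharp, we need a convex benchmark. It is built from the following auxiliary fact about fixed regressors.

*Lemma 1:* Let $\mathcal M$ be a union of at most $e^L$ subspaces of dimension at most $s$, spanning a Euclidean space. There is a norm $N$ on that space such that:

(i) $\mathsf D(\partial N(x))\le\Delta$ for all $x\in\mathcal M$;

(ii) the unit ball of $N$ is the convex hull of its intersection with $\mathcal M$, and $N\ge\varepsilon\|\cdot\|$ for some $\varepsilon=\varepsilon(s,L)>0$.

*Proof:* See the Appendix. ■

The quantity in (i) is a standard measure of a regularizer [17], [18]. For a matrix $X$ with $p$ columns, apply Lemma 1 to $\mathcal M=X\Sigma_s$ and put $\Omega_X(\beta)=N(X\beta)$. Then
$$\mathsf D\big(\{g:X^\top g\in\partial\Omega_X(\theta)\}\big)\le\Delta,\qquad\theta\in\Sigma_s. \tag{4}$$
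The Appendix also shows that $\Omega_X$ can be chosen measurably in $X$.

**Algorithm 1 (Stagewise regularization)**

*Step 1.* For each stage $i$, form $\Omega_{\Phi_i}$.

*Step 2.* Solve (2) with $f_\Phi=\sum_{i=1}^m\Omega_{\Phi_i}$.

A minimizer exists because the objective is coercive modulo the common kernel of $\Phi$ and $f_\Phi$. We do not claim that this benchmark can be computed efficiently.

*Proposition 1:* For every $m$-stage law,
$$R^{\rm cvx}(\mathcal L)\le m\Delta,\qquad R^{\rm sub}(\mathcal L)\le16(L+ms).$$

*Proof:* Let $K_i$ be the set in (4) for $X=\Phi_i$. By (3), the loss of Algorithm 1 is at most $\sum_i\operatorname{dist}^2(W_i,K_i)$. Since $W_i$ is independent of $\Phi_i$, each term has mean at most $\Delta$.

Let $\Pi_T$ project onto the span of the columns of $\Phi$ indexed by $T$. The error $h$ of subset selection satisfies $\|\Phi h\|^2\le2\langle W,\Phi h\rangle$. Thus
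$$\|\Phi h\|^2\le4\max_T\|\Pi_TW\|^2, \tag{5}$$
where $T$ ranges over the at most $e^L$ sets $\operatorname{supp}(\theta)\cup S$ with $|S|=s$. The range of $\Pi_T$ lies in the direct sum of the $m$ stagewise column spans. Each has dimension at most $2s$ and is fixed before its stage. Successive conditioning gives $E\exp(\|\Pi_TW\|^2/4)\le2^{ms}$. Jensen's inequality now yields $E\max_T\|\Pi_TW\|^2\le4(L+ms)$. ■

## III. Convex Regularization under Non-Exact Collinearity

### A. The cost of feedback

*Theorem 1 (Cost of feedback stages):* Let $p\ge4s$ and $1\le m\le\frac12\log_2(p/s)$. Take all suprema over $m$-stage laws.

(i) We have
$$c\,ms\log\frac ps\le\sup_{\mathcal L}R^{\rm ne}(\mathcal L)\le\sup_{\mathcal L}R^{\rm cvx}(\mathcal L)\le C\,ms\log\frac ps,$$
whereas $\sup_{\mathcal L}R^{\rm sub}(\mathcal L)\le Cs\log(p/s)$. The lower bound holds for a law with $n\le2p$ and $I\preceq G_n\preceq8^mI$.

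(ii) If $p/s\to\infty$ and $m=o(\log(p/s))$, then both $\sup R^{\rm ne}$ and $\sup R^{\rm cvx}$ equal
$$(2+o(1))\,ms\log(p/s).$$

*Theorem 2 (Unrestricted feedback):* Let $p\ge4s$ and $\kappa\ge8$. Take all suprema over laws, with any number of stages, that always satisfy $I\preceq G_n\preceq\kappa I$. Then
$$c\,s\log\frac ps\,\log\min\Big\{\kappa,\frac ps\Big\}\le\sup_{\mathcal L}R^{\rm ne}(\mathcal L)\le\sup_{\mathcal L}R^{\rm cvx}(\mathcal L)\le Cs^2\log\frac{ep}s\,\log(p\kappa),$$
whereas $\sup_{\mathcal L}R^{\rm sub}(\mathcal L)\le Cs\log(p\kappa)$.

All our lower bounds come from the next lemma. It combines a large-signal limit, as in [8], with testing a Lipschitz map along a reversible Markov chain, an idea familiar from [16].

*Lemma 2:* Let $x$ be uniform on a finite set $\mathcal X\subset\Sigma_s$ and independent of $W$. Let $\omega$ be a function of $(x,W)$ that takes finitely many values and is independent of $x$. To each value of $\omega$ attach a matrix $\Phi_\omega$ and symmetric rates $\rho_\omega(x,x')\ge0$. Put
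$$v=\sum_{x'\in\mathcal X}\rho_\omega(x,x')\,\Phi_\omega(x'-x),$$
and assume $E\langle W,v\rangle>0$.

Suppose that, for each $A$ in an unbounded set of positive numbers, a law $\mathcal L_A$ run at $\theta=Ax$ produces $\Phi=\Phi_\omega$ almost surely on $\mathcal E_A=\{\|W\|_\infty<A/2\}$. Then
$$\liminf_{A\to\infty}R^{\rm ne}(\mathcal L_A)\ge\frac{(E\langle W,v\rangle)^2}{E\|v\|^2}. \tag{6}$$

*Proof:* Take a nonexpansive estimator with finite risk $R$ under $\mathcal L_A$. Let $F_\omega$ be its fitted-value map for $\Phi_\omega$, and set
$$e=F_\omega(A\Phi_\omega x+W)-A\Phi_\omega x .$$
Then $E[\|e\|^2;\mathcal E_A]\le R$.

We first remove the restriction to $\mathcal E_A$. Let $e_0=F_\omega(A\Phi_\omega x)-A\Phi_\omega x$, so that $\|e-e_0\|\le\|W\|$. Since $(x,\omega)$ takes finitely many values, $\epsilon_A=\max P(\mathcal E_A^c\mid x,\omega)$ tends to zero. Once $\epsilon_A\le1/2$,
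$$E\|e_0\|^2\le2E[\|e_0\|^2;\mathcal E_A]\le4(R+n).$$
Consequently,
$$E\|e\|^2\le R+8\epsilon_A(R+n)+2E[\|W\|^2;\mathcal E_A^c]. \tag{7}$$

Next fix $\omega,x,x'$. Draw $W$ and $W'$ from their conditional laws given $(x,\omega)$ and $(x',\omega)$, and let $e,e'$ be the corresponding errors. Nonexpansiveness gives
$$\|A\Phi_\omega(x-x')+e-e'\|^2\le\|A\Phi_\omega(x-x')+W-W'\|^2,$$
and therefore
$$2A\big\langle\Phi_\omega(x-x'),(e-W)-(e'-W')\big\rangle\le\|W-W'\|^2 .$$
Take expectations, multiply by $\rho_\omega(x,x')$, sum over $x,x'$, and average over $\omega$. The rates are symmetric, and $x$ is uniform given $\omega$. Hence
$$E\langle v,e-W\rangle\ge-O(1/A),$$
with a constant independent of the estimator. By the Cauchy–Schwarz inequality,
$$(E\|e\|^2)^{1/2}(E\|v\|^2)^{1/2}\ge E\langle W,v\rangle-O(1/A).$$
Together with (7), this proves (6). ■

**Proof of Theorem 1.** The upper bounds follow from Proposition 1. For the lower bounds, put $\ell=\lfloor\log_2(p/s)\rfloor$ and fix an integer $k\ge1$ with $km<\ell$.

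*Step 1: The feedback law.* Arrange $s2^\ell$ coordinates in $s$ channels, each indexed by $\mathbb F_2^\ell$. Measure each leftover coordinate once in stage 1, with a unit regressor. Run the channels separately, starting from $H_1=\{0\}$. Stage $i$ in a channel is as follows.

1. For each coset $Q$ of $H_i$, in an order determined by $H_i$, apply the regressor $(k+1)^{i-1}\mathbf 1_Q$.
2. Let $Q_0$ be the coset with the largest output, and let $Q_1,\dots,Q_k$ have the next largest outputs. Set $U_i=\{Q_a-Q_0:1\le a\le k\}\subset\mathbb F_2^\ell/H_i$.
3. By a fixed rule depending only on $(H_i,U_i)$, choose a subspace $H_{i+1}$ of dimension $ik$ that contains $H_i$ and the cosets in $U_i$.

The number of cosets at stage $i$ is $n_i=2^{\ell-k(i-1)}\ge2^{k+1}\ge4k$. Stage 1 contributes $I$ to $G_n$. For $k=1$, stage $i$ contributes a matrix of norm $8^{i-1}$. In that case $I\preceq G_n\preceq8^mI$ and $n\le2p$.

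*Step 2: The regressors hide the support.* Let $\mathcal X$ consist of the vectors with one entry equal to $1$ in each channel and all other entries zero. In a channel with active index $j$, consider an idealized run in which $Q_0=j+H_i$ and $Q_1,\dots,Q_k$ are the other cosets with the largest noises. On $\mathcal E_A$, this agrees almost surely with the actual run at $\theta=Ax$.

For $u\in\mathbb F_2^\ell/H_i$, let $\zeta_i(u)$ be the stage-$i$ noise at the coset $j+u$. Given $j$ and the past, these variables are independent standard normals. The set $U_i$ consists of the $k$ nonzero cosets with the largest $\zeta_i$. Thus the list $\omega$ of all sets $U_i$, over all channels, is independent of $x$. It determines the regressor matrix.

*Step 3: The rates.* Fix a representative $\tilde u\in\mathbb F_2^\ell$ of every coset $u$. For each channel, each $l\le m$ and each $u\in U_l$, give the move $j\mapsto j+\tilde u$ the rate $(k+1)^{1-l}/k$. Every move is its own inverse, so the rates are symmetric.

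Moves with $l<i$ preserve the cosets of $H_i$. In the coordinates of $\zeta_i$, with unit vectors $\mathbf e_u$, the part of $v$ belonging to stage $i$ of this channel is therefore
$$v_i=\sum_{l=i}^m(k+1)^{i-l}\Big(\frac1k\sum_{u\in U_l}\mathbf e_{\tilde u+H_i}-\mathbf e_{H_i}\Big).$$
For each $l\ge i$, the $k$ cosets in the inner sum are distinct and nonzero. Each bracket thus has squared norm $1+1/k$, and
$$\|v_i\|^2\le(1+1/k)^3. \tag{8}$$

*Step 4: Correlation with the noise.* Let $\bar\mu_i$ be the expected average of the $k$ largest among $n_i-1$ independent standard normals. Taking maxima in $k$ disjoint groups of size $2^{\ell-km}$ shows that $\bar\mu_i\ge\mu(2^{\ell-km})$.

Later sets $U_l$ depend on $\zeta_i$ only through $U_i$. By exchangeability,
$$E[\zeta_i(u)\mid\omega]=\begin{cases}0,&u=H_i,\\ \bar\mu_i,&u\in U_i,\\ -k\bar\mu_i/(n_i-1-k),&\text{otherwise.}\end{cases}$$
The last value is at least $-\bar\mu_i/2$, because $n_i\ge4k$. Since $\sum_{l>i}(k+1)^{i-l}\le1/k$,
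$$E\langle\zeta_i,v_i\rangle\ge\Big(1-\frac1{2k}\Big)\bar\mu_i\ge\frac k{k+1}\,\mu(2^{\ell-km}). \tag{9}$$
Sum (8) and (9) over the $m$ stages and $s$ channels. The law does not depend on $A$, so Lemma 2 gives
$$R^{\rm ne}(\mathcal L)\ge\Big(\frac k{k+1}\Big)^5ms\,\mu(2^{\ell-km})^2. \tag{10}$$
For (i), take $k=1$ and use $\ell\ge2m$. For (ii), let $k\to\infty$ slowly enough that $km=o(\ell)$. ■

*Remark 2:* If the realized matrix $\Phi$ is replayed with fresh noise, Proposition 1 gives a convex estimator with risk at most $\Delta$. The factor $m$ therefore comes from the dependence between the collinearity and the noise. It cannot be read from the information matrix alone.

### B. Feedback at every sample

With many stages, the bound $m\Delta$ becomes uninformative. The next lemma replaces independence of the noise by a deterministic condition.

*Lemma 3:* Let $\mathcal M,N$ be as in Lemma 1, and let $\tau>0$, $b\ge0$. Suppose that, for every $j\ge1$, a vector $\xi$ satisfies $\langle\xi,v\rangle\le(\tau\sqrt j+b)\|v\|$ whenever $v$ is a sum of $j$ elements of $\mathcal M$. Then, for all $x\in\mathcal M$,
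$$\operatorname{dist}^2(\xi,2\tau\,\partial N(x))\le2\tau^2+4(2\tau\sqrt\Delta+b)^2. \tag{11}$$

*Proof:* See the Appendix. ■

**Proof of Theorem 2.** For the lower bound, apply Theorem 1(i) with
$$m=\big\lfloor\min\{\log_8\kappa,\tfrac12\log_2(p/s)\}\big\rfloor .$$

For the upper bounds, we use the method of mixtures [22]. Let $\Phi_T$ be a column submatrix and $G_T=\Phi_T^\top\Phi_T$. For every fixed $a$, the variable $\exp(\langle W,\Phi_Ta\rangle-\|\Phi_Ta\|^2/2)$ has mean one. Integrating over $a\sim N(0,I)$ gives
$$E\Big[\det(I+G_T)^{-1/2}\exp\Big(\tfrac12W^\top\Phi_T(I+G_T)^{-1}\Phi_T^\top W\Big)\Big]=1 .$$
Since $I\preceq G_T\preceq\kappa I$, it follows that $E\exp(\|\Pi_TW\|^2/4)\le(1+\kappa)^{|T|/2}$. Put
$$\eta^2=2\log(1+\kappa)+4\log(2p),\qquad Z=\max_{T\subseteq\{1,\dots,p\}}\big(\|\Pi_TW\|^2-\eta^2|T|\big).$$
The empty set gives $Z\ge0$. Also $Ee^{Z/4}\le\sum_T(2p)^{-|T|}\le2$, so $EZ\le3$. By (5), $R^{\rm sub}\le8s\eta^2+12$.

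Let $\xi$ be the projection of $W$ onto the range of $\Phi$. On every sample path, it satisfies the hypothesis of Lemma 3 with $\mathcal M=\Phi\Sigma_s$, $\tau=\eta\sqrt s$ and $b=\sqrt Z$. Use the penalty $f_\Phi=2\tau\Omega_\Phi$. By (3) and (11), its risk is at most
$$2\tau^2+32\tau^2\Delta+24\le Cs^2\log(ep/s)\log(p\kappa).\qquad■$$

## IV. Exact Collinearity and a Nearly Quadratic Gap

The law of Section III at least halves the number of distinct regressors at each stage, so it can run for only logarithmically many stages. We now remove at most one direction per stage from a fixed identifiable subspace. This permits order $s$ stages.

*Theorem 3 (Separation under exact collinearity):* Let $d_0\ge8$ be an integer, and let
$$d=d_0s,\qquad p\ge s(40d)^{d_0},\qquad 1\le m\le d/4 .$$
There is an $m$-stage law with $n=md$ samples, whose information matrix has a fixed nontrivial kernel, such that
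$$\frac n6\le R^{\rm ne}(\mathcal L)\le R^{\rm cvx}(\mathcal L)\le n,\qquad R^{\rm sub}(\mathcal L)\le Cs\log\frac ps .$$

Unregularized LS has risk at most $E\|W\|^2=n$. The other two bounds are proved below.

### A. The feedback law and the lower bound

Put $q=40d$, and split the coordinates of $\mathbb R^d$ into $s$ groups of size $d_0$. Define $B\in\mathbb R^{d\times p}$ as follows. For each group and each $a\in\{1,\dots,q\}^{d_0}$, one column equals $a$ on that group and zero elsewhere. Any remaining columns are zero.

Let $\mathcal X$ be the set of zero-one vectors that select one column for each group. Then $\mathcal X\subset\Sigma_s$, and $B$ maps $\mathcal X$ bijectively onto the box $\{1,\dots,q\}^d$.

For $A\in\{2\pi,4\pi,\dots\}$, define $\mathcal L_A$ by
$$\Phi_i=8^{i-1}P_iB,\qquad u_i=\operatorname{sign}\sin\big(Y_i-8^{i-1}P_i\chi\big)\in\{-1,1\}^d. \tag{12}$$
Here $P_1=I$, and $P_i$ projects onto $\{u_1,\dots,u_{i-1}\}^\perp$. The vector $\chi$ is a nearest point of $A\mathbb Z^d$ to $Y_1$. The functions in (12) act coordinatewise, with $\operatorname{sign}0=1$. Since $\Phi_1=B$, we have $\ker G_n=\ker B$.

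**Proof of the lower bound in Theorem 3.** At $\theta=Ax$ with $x\in\mathcal X$, the event $\mathcal E_A$ implies $\chi=B\theta$. The idealized run therefore has $u_i=\operatorname{sign}\sin W_i$. These vectors are independent, uniform on $\{-1,1\}^d$, and independent of $x$.

Let $\epsilon(x)=(-1)^{(Bx)(1)}$ and $\omega=(\omega_l)_{l\le m}$, where $\omega_l=\epsilon(x)u_l$. Then $\omega$ is independent of $x$ and determines every $P_i$. Define
$$\rho_\omega(x,x')=\sum_{l=1}^m8^{1-l}\,\mathbf 1\{Bx'-Bx=\epsilon(x)\omega_l\}.$$
Each move changes the parity of the first coordinate, so these rates are symmetric. Since $P_iu_l=0$ for $l<i$, the stage-$i$ part of $v$ is
$$v_i=\sum_{l=i}^m8^{i-l}P_iu_l\,\mathbf 1\{Bx+u_l\in\{1,\dots,q\}^d\},\qquad\|v_i\|\le\tfrac87\sqrt d .$$

For a standard normal $z$,
$$\gamma:=E[z\operatorname{sign}\sin z]\ge\sqrt{2/\pi}\,\big(1-2e^{-\pi^2/2}\big)>\tfrac34 .$$
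With probability at least $1-2d/q=0.95$, the point $Bx$ lies in $\{2,\dots,q-1\}^d$. For such $x$, all the indicators equal one. The terms with $l>i$ contribute zero to $E[\langle W_i,v_i\rangle\mid x]$, and $P_i$ is independent of $W_i$. Hence
$$E[\langle W_i,v_i\rangle\mid x]=\gamma\,E\operatorname{tr}P_i\ge\tfrac34(d-m)\ge\tfrac9{16}d .$$
For every other $x$, the Cauchy–Schwarz inequality gives the lower bound $-8d/7$. Thus $E\langle W_i,v_i\rangle\ge0.47d$. By Lemma 2,
$$\liminf_{A\to\infty}R^{\rm ne}(\mathcal L_A)\ge\big(0.47\cdot\tfrac78\big)^2md>\frac n6 .$$
Fix a sufficiently large $A$ and take $\mathcal L=\mathcal L_A$. ■

### B. Accuracy of subset selection

Proposition 1 gives only $R^{\rm sub}=O(L+ms)$, which is not enough here. We show that a sparse error can exploit only a few stages. The argument covers every $\theta\in\Sigma_s$.

**Proof of the upper bound in Theorem 3.** Fix $\theta$ and a set $T$ appearing in (5). Let $V$ be the span of the columns of $B$ indexed by $T$, so that $\dim V\le2s\le d/4$. Let $r_i$ be the norm of the projection of $W_i$ onto $P_iV$. Define
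$$\delta_i=\mathbf 1\{\operatorname{dist}(u_i,V+\ker P_i)\le\sqrt d/4\},\qquad Z_T=\sum_{i=1}^m\big[s\delta_i+(r_i-\sqrt{2s})_+^2\big].$$

*Step 1: A pathwise bound.* Let $\beta$ be supported on $T$. Put $h=B\beta$ and $t_i=8^{i-1}\|P_ih\|$, so that $\|\Phi\beta\|^2=\sum_it_i^2$.

Suppose that $i<m$, $\delta_i=0$ and $P_ih\ne0$. Then $\operatorname{dist}(P_iu_i,P_iV)>\sqrt d/4$, while $\|P_iu_i\|\le\sqrt d$. The sine of the angle between $P_iu_i$ and $P_ih$ is therefore at least $1/4$. It follows that $\|P_{i+1}h\|\ge\|P_ih\|/4$, and so $t_{i+1}\ge2t_i$. This inequality is trivial if $P_ih=0$.

Cut the sequence $1,\dots,m$ after every index with $\delta_i=1$. In each resulting run, the sum of the $t_i$ is at most twice its last term. Hence
$$\sum_it_i\le2\Big(1+\sum_i\delta_i\Big)^{1/2}\|\Phi\beta\| .$$
Moreover,
$$\langle W,\Phi\beta\rangle\le\sum_ir_it_i\le\sqrt{2s}\sum_it_i+\Big(\sum_i(r_i-\sqrt{2s})_+^2\Big)^{1/2}\|\Phi\beta\| .$$
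Maximizing over $\beta$ gives
$$\|\Pi_TW\|^2\le16(s+Z_T). \tag{13}$$

*Step 2: The event $\delta_i=1$ is rare.* Condition on the stages before $i$. The coordinates of $u_i$ are then independent, and each has the form $\operatorname{sign}\sin(z+a)$ with $z$ standard normal and $a$ fixed. For $i=1$, this holds because $\chi\in2\pi\mathbb Z^d$.

Each sign is taken on an interval of length $\pi$ with center in $[-\pi,\pi]$. It therefore has probability at least $P(\pi/2<z<3\pi/2)>0.05$. Each coordinate thus has variance at least $0.19$. Since $\dim(V+\ker P_i)\le d/2$,
$$E[\operatorname{dist}^2(u_i,V+\ker P_i)\mid\text{past}]\ge0.095\,d .$$

Talagrand's inequality [21] states that a convex $1$-Lipschitz function of independent $[-1,1]$-valued variables differs from its median by at least $t$ with probability at most $4e^{-t^2/16}$. In particular, its mean square deviation from the median is at most $64$. The conditional median of our distance is therefore at least $0.3\sqrt d-8$. A second application of the inequality gives
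$$P(\delta_i=1\mid\text{past})\le Ce^{-cd}. \tag{14}$$

*Step 3: Uniformity over supports.* Gaussian concentration gives $P(r_i>\sqrt{2s}+t\mid\text{past})\le e^{-t^2/2}$. Combine this with (14), $s\le d$ and the Cauchy–Schwarz inequality. For absolute constants $c_1,C_1>0$,
$$E\big[\exp\{c_1(s\delta_i+(r_i-\sqrt{2s})_+^2)\}\mid\text{past}\big]\le C_1 .$$
Thus $Ee^{c_1Z_T}\le C_1^m$, and $E\max_TZ_T\le C(L+m)$. The hypotheses imply $m\le d/4\le L$. Now (5) and (13) give $R^{\rm sub}\le CL$. ■

## V. Illustrative Examples

**Example 1.** Let $p/s\to\infty$. By Theorem 1(ii), the worst-case risk of the best convex penalty is $(2+o(1))s\log(p/s)$ in open loop and $(4+o(1))s\log(p/s)$ with two stages. A single feedback update doubles it.

**Example 2.** Fix $s$ and $a>0$, and let $\kappa=p^a$. The convex bounds in Theorem 2 then match in order. Under unrestricted feedback, the worst-case convex risk is $\Theta(\log^2p)$, while subset selection has risk $O(\log p)$.

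**Example 3.** In Theorem 3, take $d_0=8$, $m=2s$ and $p=s(320s)^8$. Then $n=16s^2$, and
$$\frac{R^{\rm cvx}}n\ge\frac16,\qquad\frac{R^{\rm sub}}n=O\Big(\frac{\log n}{\sqrt n}\Big).$$
Along this sequence, subset selection is uniformly consistent for prediction and no convex regularized estimator is. The regressor amplitudes in this example grow exponentially with the stage number.

## VI. Conclusion

No convex penalty computed from the regressors can match subset selection under all forms of feedback-induced collinearity. For up to logarithmically many stages, the worst-case loss is of the order of the number of stages. Under exact collinearity, the gap can be nearly quadratic. A procedure that avoids these losses must give up nonexpansiveness, for instance by selecting a support or by computing weights from the outputs.

Two questions remain open. The bounds of Theorem 2 differ by a factor of order $s$ when $\kappa$ and $p/s$ are both polynomial in $p$. We also do not determine whether a fixed number of reweighting steps, as in [1], can recover the rate of subset selection.

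## Appendix

We use three standard facts. Here $\nu$ denotes standard Gaussian measure.

(F1) For a Borel set $K$, $\mathsf D(K)\le2\log(1/\nu(K))$. This is Talagrand's transportation inequality [20] applied to $\nu$ conditioned on $K$.

(F2) If every limit of points chosen from a subsequence of the sets $K_n$ lies in $K$, then $\mathsf D(K)\le\liminf\mathsf D(K_n)$. This follows from Fatou's lemma.

(F3) Let $F_1,\dots,F_J$ be closed subsets of the probability simplex in $\mathbb R^J$. If every point $u$ of the simplex lies in some $F_j$ with $u_j>0$, then $\bigcap_jF_j\ne\emptyset$ [23].

**Proof of Lemma 1.** Put $\Delta_0=2s+2\sqrt{sL}+2L<\Delta$. For finitely many points $x_j\in\mathcal M$ and real numbers $f_j$, consider the cells
$$K_j=\{g:\langle g,x_j\rangle-f_j\ge\langle g,x_l\rangle-f_l\ \text{ for all }l\}.$$
They form a power diagram. Balancing such cells by adjusting the numbers $f_j$ is a classical idea [19].

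*Step 1: Some cell satisfies $\mathsf D(K_j)\le\Delta_0$.* Assign each $x_j$ to one of the subspaces containing it. The cells cover the space. Hence, for some subspace $V$, the union $U$ of its cells has $\nu(U)\ge e^{-L}$.

For $a\in V$, let $U_a=\{b\in V^\perp:a+b\in U\}$, and let $h(a)$ be its Gaussian measure in $V^\perp$. Choose $j(a)$ to maximize $\langle a,x_j\rangle-f_j$ among the points assigned to $V$. Adding $b\in V^\perp$ to $a$ changes none of these values, so $a+U_a\subseteq K_{j(a)}$. By (F1),
$$\mathsf D(K_{j(a)})\le s+\|a\|^2+2\log(1/h(a)).$$

Let $t=\inf_a\{\|a\|^2+2\log(1/h(a))\}$. For $0<\lambda<1$, we have $h(a)\le h(a)^\lambda\le e^{\lambda(\|a\|^2-t)/2}$. Integrating over $V$ gives $e^{-L}\le e^{-\lambda t/2}(1-\lambda)^{-s/2}$. Since $-\log(1-\lambda)\le\lambda+\lambda^2/(2(1-\lambda))$,
$$t\le\frac{2L}\lambda+s+\frac{s\lambda}{2(1-\lambda)} .$$
Choosing $\lambda/(1-\lambda)=2\sqrt{L/s}$ yields $\min_j\mathsf D(K_j)\le s+t\le\Delta_0$.

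*Step 2: For suitable $f_j$, all cells satisfy this bound.* For $u$ in the simplex, put
$$K_j(u)=\{g:u_je^{\langle g,x_j\rangle}\ge u_le^{\langle g,x_l\rangle}\text{ for all }l\},\qquad F_j=\{u:\mathsf D(K_j(u))\le\Delta_0\}.$$
The sets $F_j$ are closed by (F2). Step 1, applied to the indices with $u_j>0$ and $f_j=-\log u_j$, verifies the hypothesis of (F3). A common point $u$ has all coordinates positive, because $K_j(u)$ is empty when $u_j=0$. Take $f_j=-\log u_j$.

*Step 3: Passage to $\mathcal M$.* For $f:\mathcal M\to\mathbb R$, write
$$\partial f(x)=\{g:f(x')\ge f(x)+\langle g,x'-x\rangle\text{ for all }x'\in\mathcal M\}.$$
Let $\mathcal C$ be the class of functions with $f(0)=0$ and $\mathsf D(\partial f(x))\le\Delta_0$ for all $x\in\mathcal M$.

Apply Step 2 to increasing finite sets that contain $0$ and have dense union in $\mathcal M$. Normalize the value at $0$ to be zero. By Jensen's inequality, every cell contains a point of norm at most $\sqrt{\Delta_0}$. Thus $x_j\mapsto f_j$ is $\sqrt{\Delta_0}$-Lipschitz, and it extends to $\mathcal M$ with the same constant. A subsequence of these extensions converges locally uniformly. Approximating $x$ and $x'$ by points of the finite sets and using (F2) shows that the limit belongs to $\mathcal C$.

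*Step 4: Construction of the norm.* The class $\mathcal C$ is convex and, by (F2), closed under pointwise limits. It is invariant under $f\mapsto f(t\,\cdot)/|t|$ for $t\ne0$. Its members are Lipschitz, and they are convex on each subspace in $\mathcal M$. Therefore
$$f_\infty(x)=\lim_{t\to\infty}\frac{f(tx)+f(-tx)}{2t}$$
exists and is an even, nonnegative, positively homogeneous member of $\mathcal C$.

Put $\bar f=f_\infty+\varepsilon\|\cdot\|$, where $\varepsilon=\sqrt\Delta-\sqrt{\Delta_0}$. The set $\partial\bar f(x)$ contains a translate of $\partial f_\infty(x)$ by a vector of length at most $\varepsilon$. Hence $\mathsf D(\partial\bar f(x))\le\Delta$.

Let $N$ be the norm with unit ball $\operatorname{conv}\{x\in\mathcal M:\bar f(x)\le1\}$. It satisfies (ii), and $N\le\bar f$ on $\mathcal M$. If $g\in\partial\bar f(x)$, homogeneity gives $\langle g,x\rangle=\bar f(x)$ and $\langle g,\cdot\rangle\le\bar f$ on $\mathcal M$. So $g$ lies in the dual unit ball of $N$, and $\langle g,x\rangle=N(x)$. Thus $\partial\bar f(x)\subseteq\partial N(x)$, which proves (i). ■

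*Measurable choice.* By (F2), the pairs $(X,\Omega)$ of a matrix and a seminorm satisfying (4) form a closed subset of a $\sigma$-compact Polish space. On matrices with $X^\top X\succeq I$, property (ii) is also a closed condition, by Carathéodory's theorem. A Borel set with nonempty $\sigma$-compact sections has a Borel selection [24, Theorem 18.18]. This provides the choices of $\Omega_X$ needed in Proposition 1 and Theorem 2.

**Proof of Lemma 3.** Let $K$ be the dual unit ball of $N$. The proximal map of $2\tau N$ is $\mathcal P(y)=y-\operatorname{proj}_{2\tau K}(y)$. It is monotone and $1$-Lipschitz. As for the Lasso [25], its divergence controls the number of active terms.

*Step 1: At a point of differentiability, $\mathcal P(y)$ is a sum of at most $\operatorname{div}\mathcal P(y)$ elements of $\mathcal M$.* The vector $\mathcal P(y)$ is normal to $2\tau K$ at $g=y-\mathcal P(y)$. If it is nonzero, Lemma 1(ii) expresses $\mathcal P(y)/N(\mathcal P(y))$ as a convex combination of points $a\in\mathcal M$ with $N(a)\le1$. Each point with positive weight must satisfy $\langle g,a\rangle=2\tau$, and so is also normal at $g$.

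By Carathéodory's theorem for cones, $\mathcal P(y)$ is a positive combination of $j$ linearly independent such points. For small $h$ in their span, $\mathcal P(y)+h$ remains normal at $g$. Hence $\mathcal P(y+h)=\mathcal P(y)+h$. The Jacobian is thus the identity on a $j$-dimensional subspace, and its quadratic form is nonnegative everywhere. Its trace is at least $j$.

*Step 2: A Gaussian perturbation.* Let $z$ be standard Gaussian, and put
$$v=\mathcal P(x+\xi+\tau z)-x,\qquad J=(\operatorname{div}\mathcal P)(x+\xi+\tau z),\qquad D=\operatorname{dist}(z,\partial N(x)).$$
Monotonicity gives $\|v\|^2\le\langle\xi+\tau z-2\tau g,v\rangle$ for every $g\in\partial N(x)$. By Step 1, $v$ is almost surely a sum of at most $J+1$ elements of $\mathcal M$. Therefore
$$\|v\|^2+\tau\langle z,v\rangle\le(\tau\sqrt{J+1}+b+2\tau D)\|v\|\le\tfrac12\tau^2(J+1)+(b+2\tau D)^2+\tfrac34\|v\|^2 .$$
Gaussian integration by parts gives $E\langle z,v\rangle=\tau EJ\ge0$. Since $ED^2\le\Delta$, we conclude that $E\|v\|^2$ is at most the right side of (11).

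*Step 3: Removing the perturbation.* Apply Step 2 at $tx$ for $t>0$, and call the resulting vector $v_t$. The vector $g_t=\xi+\tau z-v_t$ lies in $2\tau\,\partial N(tx+v_t)$. Hence $g_t\in2\tau K$, and
$$\langle g_t,x\rangle\ge2\tau N(x)-4\tau N(v_t)/t .$$
As $t\to\infty$, every cluster point of $Eg_t=\xi-Ev_t$ therefore lies in $2\tau\,\partial N(x)$. Such a point exists because $K$ is compact. By Step 2, its squared distance from $\xi$ is at most the right side of (11). ■
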